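# GENERATIVE ENHANCEMENT IN ONE DIMENSION: A SHORT PROOF OF THE FEDMAGE REPRESENTABILITY THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of the FedMAGE paper states that a local variational objective, with or without server-side training on synthetic data, improves the representability guarantee of federated masked image modeling. Its proof solves for optimal decoders, diagonalizes the population statistics, and applies the Davis–Kahan theorem under side conditions. We give an elementary proof with the same constants. Independence of the coordinates within a client yields one variance inequality. With this inequality, a single rank-one encoder–decoder pair certifies every semantic direction for both generative objectives. A known projection estimate, reproved in a few lines, completes the argument. No optimal decoder or eigenvalue of the data is computed, and the side conditions are not needed.

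## 1 INTRODUCTION

Federated self-supervised learning trains a shared encoder on unlabeled data whose distribution varies across clients. In linear models, its success is measured by representability, the squared length of the projection of a semantic direction onto the encoder row space (Wang et al., 2022). Theorem 3.1 of the FedMAGE paper (Anonymous, 2026), hereafter *the source*, shows that generative training gives a better lower bound on this quantity than masked image modeling (MIM) alone.

The proof in the source occupies its Eqs. (37)–(121). It eliminates the local and global decoders by matrix calculus, computes the semantic spectrum, and solves a thresholded scalar problem under a non-degeneracy condition. It then applies the Davis–Kahan theorem under a smallness condition. The final comparison rests on the positivity of a cubic and a quintic. Most of this work determines optimizers, although the theorem needs only a lower bound on how far the loss can fall. This suggests a question:

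*Can one explicit model replace the optimization without any loss in the constants?*

We show that it can. Our contributions are as follows:

- We derive both generative constants from one variance inequality and one rank-one test model.
- We compare the three constants using only $p(1-p)\le 1/4$, and obtain the theorem without either side condition.
- In a supplement that the proof does not use, we give a formula for the empirical operator that the source leaves implicit, and bound its perturbation when the second moments are accurate.

## 2 Related Work

### 2.1 Representability in Federated Self-Supervised Learning

The data model and the representability vector come from Wang et al. (2022), who build on Liu et al. (2022). Chen et al. (2026a; 2026b) use them to study distributed MIM and masking policies through alignment objectives, which have no variational term. The theorem considered here, including its constants and representation operators, is due to the source. We know of no other proof of it.

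### 2.2 Linear Autoencoders and Subspace Perturbation

Averaging a squared loss over random masks is standard (Chen et al., 2012; Bisulco et al., 2025), and the identities in our Eq. (9) are scalar forms of Eq. (56) of the source. Our projection estimate is a low-rank relative of the theorem of Davis & Kahan (1970). Its statement and argument are a symmetric, operator-norm version of Luo et al. (2020, Theorems 2 and 5). The supplement adapts the soft-thresholding solution of linear variational autoencoders (VAEs) (Wang & Ziyin, 2022) and the factor-balancing inequality used for the nuclear norm (Srebro et al., 2004). Our new step is the test-model argument of Lemma A.4.

## 3 Theoretical Analysis through a Rank-One Test Model

We first recall the setting of the source and then state its theorem.

### 3.1 Problem Setup

**Client Data.** Let $N=\Theta(d^{1/20})$, $\tau=d^{1/5}$ and $\mu=d^{-1/5}$. A sample from the two dominant classes of client $i\in[N]$ is

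$$x=\pm e_i-\tau\sum_{j\in[N]\setminus\{i\}}\eta_je_j+\mu\xi. \tag{1}$$

The fair sign, the fair bits $\eta_j\in\{0,1\}$ and $\xi\sim\mathcal N(0,I_d)$ are independent. Population expectations refer to (1) with $i$ uniform. Clients also hold a few samples of other classes. As in the source (its Eqs. (67) and (75)), these samples and the sampling error are counted in the perturbation $\delta_d$ below. Write $\Sigma=\mathbb E[xx^\top]$ and $\mathcal S=\operatorname{span}\{e_1,\dots,e_N\}$.

**Local and Server Objectives.** Fix a masking probability $p\in(0,1)$ and a latent variance $\sigma^2>0$, and put $q=p(1-p)$. The mask $m\in\{0,1\}^d$ is independent of the data, and its entries vanish independently with probability $p$. For $W\in\mathbb R^{c\times d}$ and $V\in\mathbb R^{d\times c}$,

$$\begin{aligned}
\mathcal L_{\rm MIM}(W,V)&=\mathbb E\|VW(x\odot m)-x\odot(1-m)\|^2,\\
\mathcal L_{\rm VAE}(W,V)&=\mathbb E\|VWx-x\|^2+\sigma^2\|V\|_F^2+\tfrac12\mathbb E\|Wx\|^2 .
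\end{aligned}\tag{2}$$

The first two terms of $\mathcal L_{\rm VAE}$ equal $\mathbb E\|Vz-x\|^2$ for $z\sim\mathcal N(Wx,\sigma^2I_c)$. The third is the expected KL divergence to $\mathcal N(0,I_c)$ with its additive constant dropped.

The server loss $\mathcal L_{\rm srv}$ is the masked loss on a fixed synthetic distribution with second moment $\widetilde\Sigma$. The two generative objectives, the second being the source's one-round surrogate, are

$$\mathcal L_{\rm Gen}=\mathcal L_{\rm VAE}+\mathcal L_{\rm MIM},\qquad \mathcal L_{\rm Global}=\mathcal L_{\rm Gen}+\mathcal L_{\rm srv}.$$

**Representation Operators and Perturbation.** Let $\star\in\{{\rm MIM},{\rm Gen},{\rm Global}\}$. The *score* $\rho_\star(v)$ of a unit vector $v$ is the best loss reduction available to one encoder row along $v$. That is, it is the supremum of $\mathcal L_\star(0,0)-\mathcal L_\star(W,V)$ over all $V$ and all $W$ whose first row is a multiple of $v^\top$ and whose other rows vanish. For an orthonormal eigenbasis $v_1,\dots,v_N$ of $\Sigma$ on $\mathcal S$, the population operator of the source (its Eqs. (64), (65) and (74)) is

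$$X_\star=\sum_{k=1}^N\rho_\star(v_k)\,v_kv_k^\top. \tag{3}$$

The source describes the learned encoder $W_\star$ through the dominant eigenspace of an empirical operator $\widehat X_\star$, for which it gives no formula. We therefore allow *every* symmetric $\widehat X_\star$ such that $\operatorname{row}(W_\star)$ contains orthonormal eigenvectors for its $N$ largest eigenvalues. Such operators always exist (Remark A.3). As in Eqs. (98)–(99) of the source, $\delta_d$ is a common bound

$$\|\widehat X_\star-X_\star\|_2\le\delta_d. \tag{4}$$

We take this upper bound to be positive, as the strict inequalities below require.

### 3.2 One Test Model Gives Both Guarantees

Write $r_k^\star=\|\Pi_{\operatorname{row}(W_\star)}e_k\|^2$ and

$$C_{\rm MIM}=\frac{p^2(1-p)}{4(1+p)},\qquad C_{\rm Gen}=\frac{(1-q)^2}{4(2-p^2)},\qquad C_{\rm Global}=\frac{(1-2q)^2}{4(3-2p^2)}. \tag{5}$$

**Theorem 3.1. (The FedMAGE Representability Theorem).** *In the setting above, suppose that the encoders have rank at least $N$ (Assumption A.1). For all sufficiently large $d$ and every $k\in[N]$:*

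1. *Local generative learning gives*

$$r_k^{\rm Gen}\ge1-\frac{4\delta_d^2}{[C_{\rm Gen}d^{2/5}+o(d^{2/5})]^2}>1-\frac{4\delta_d^2}{[C_{\rm MIM}d^{2/5}+o(d^{2/5})]^2}. \tag{6}$$

2. *If the synthetic data are semantically consistent (Assumption A.2), server-side refinement gives*

$$r_k^{\rm Global}\ge1-\frac{4\delta_d^2}{[C_{\rm Global}d^{2/5}+o(d^{2/5})]^2}>1-\frac{4\delta_d^2}{[C_{\rm MIM}d^{2/5}+o(d^{2/5})]^2}. \tag{7}$$

*Proof Sketch.* Within a client the coordinates are independent, and each has second moment at most twice its variance. This limits the masked loss of the model $VW=\theta vv^\top$ in every semantic direction $v$. With $b\in\{1,2\}$ masked losses, this model lowers the objective by at least

$$\big[2\theta(1-bq)-\theta^2\big(1+b(1-p^2)\big)-o(1)\big]\,v^\top\Sigma v,$$

and $v^\top\Sigma v\ge(1-1/N)\tau^2/4$. The vertex of the parabola gives $C_{\rm Gen}$ for $b=1$ and $C_{\rm Global}$ for $b=2$. A projection estimate turns these score bounds into (6) and (7). Appendix A.2 contains the complete proof.

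The argument is deterministic, so it applies on any high-probability event on which (4) holds. The rightmost expression in (6) and (7) is the guarantee for federated MIM (Corollary A.6). The theorem compares these guarantees and does not order the representabilities themselves. Our proof also shows that $C_{\rm Global}<C_{\rm Gen}$. Thus the guarantee after refinement exceeds that of MIM, but not that of local generative learning alone.

## 4 Conclusion

The FedMAGE theorem follows from evaluating the loss at one rank-one model. Its two parts are the same calculation with one or two masked losses. The size of $\delta_d$ is a separate question, which the theorem leaves open and Appendix A.3 answers in a special case.

## 5 AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been formally verified.

## A Appendix

### A.1 Technical Assumptions

**Assumption A.1. (Encoder Capacity.)** Each learned encoder has rank at least $N$.

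**Assumption A.2. (Consistency of Synthetic Data.)** Let $P_{\mathcal S}$ be the orthogonal projector onto $\mathcal S$, and let $S_d$ be the minimum of $v^\top\Sigma v$ over unit vectors $v\in\mathcal S$. For some $\omega_d\to0$,

$$\|P_{\mathcal S}(\widetilde\Sigma-\Sigma)P_{\mathcal S}\|_2\le\omega_dS_d.$$

**Remark A.3.** The first assumption is implied by Assumption A.3 of the source. The second is its Assumption A.5, and is needed only for $\star={\rm Global}$.

The definition of $\widehat X_\star$ places no further restriction on the encoder. For any $V$ and any $H\succeq0$, the matrix $(VW)^\top H(VW)$ is positive semidefinite and vanishes on $\operatorname{row}(W)^\perp$. If $\operatorname{rank}W\ge N$, its $N$ leading eigenvectors can therefore be chosen in $\operatorname{row}(W)$. Appendix A.3 identifies the natural $H$.

### A.2 Theory Results

**Lemma A.4. (Every Semantic Direction Has a Large Score).** *For $\star\in\{{\rm Gen},{\rm Global}\}$, we have $\rho_\star(v)\ge(C_\star-o(1))\tau^2$ uniformly over unit vectors $v\in\mathcal S$.*

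*Proof.* Put $s=\mathbb E\langle v,x\rangle^2$ and $\chi=\sum_jv_j^2\,\mathbb Ex_j^2$.

**Variance inequality.** Given the client $i$, the coordinates of $x$ are independent. Each has either mean $0$, or mean $-\tau/2$ and variance at least $\tau^2/4$. Its variance is thus at least half its second moment, and

$$s\ \ge\ \mathbb E\operatorname{Var}(\langle v,x\rangle\mid i)\ =\ \sum_jv_j^2\,\mathbb E\operatorname{Var}(x_j\mid i)\ \ge\ \frac\chi2\ \ge\ \Big(1-\frac1N\Big)\frac{\tau^2}4. \tag{8}$$

The last step uses $\mathbb E[x_j^2\mid i]\ge\tau^2/2$ for $j\in[N]\setminus\{i\}$.

Let $Y=\langle v,x\odot m\rangle$ and $Z=\langle v,x\odot(1-m)\rangle$. The mask satisfies $\mathbb E[m_jm_l]=(1-p)^2+q\mathbf 1_{j=l}$ and $\mathbb E[m_j(1-m_l)]=q\mathbf 1_{j\ne l}$. Since $\chi\le2s$,

$$\mathbb EY^2=(1-p)^2s+q\chi\le(1-p^2)s,\qquad \mathbb E[YZ]=q(s-\chi)\ge-qs. \tag{9}$$

**Test model.** Let $b=1$ for Gen and $b=2$ for Global, and set

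$$g=1-bq,\qquad h=1+b(1-p^2),\qquad\theta=g/h\in(0,1),$$

so that $C_\star=g^2/(4h)$. Give $W$ the first row $\tau^{-1/2}v^\top$ and $V$ the first column $\theta\tau^{1/2}v$, with all other entries zero. Then $VW=\theta vv^\top$. We compare each loss with its value at $(0,0)$.

- $\mathcal L_{\rm VAE}$ falls by $(2\theta-\theta^2)s-\sigma^2\theta^2\tau-s/(2\tau)$. By (8), this is $(2\theta-\theta^2-o(1))s$.
- $\mathcal L_{\rm MIM}$ changes by $\theta^2\mathbb EY^2-2\theta\,\mathbb E[YZ]$. By (9), it rises by at most $[\theta^2(1-p^2)+2\theta q]s$.
- $\mathcal L_{\rm srv}$, when present, changes by the same amount as $\mathcal L_{\rm MIM}$ up to $o(s)$. Indeed, the equalities in (9) hold for any data distribution. Assumption A.2, applied to $v$ and to $e_1,\dots,e_N$, shows that passing to synthetic data moves each of $s$ and $\chi$ by at most $\omega_dS_d\le\omega_ds$.

Adding these changes and using (8) gives

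$$\rho_\star(v)\ge(2\theta g-\theta^2h-o(1))\,s=(4C_\star-o(1))\,s\ge(C_\star-o(1))\,\tau^2.\qquad\square$$

**Lemma A.5. (From Scores to Representability; cf. Luo et al., 2020).** *If $\rho_\star(v_j)\ge\Delta>0$ for all $j\in[N]$, then $r_k^\star\ge1-4\delta_d^2/\Delta^2$ for all $k\in[N]$.*

*Proof.* Drop the index $\star$, and let $Q=I-\Pi_{\operatorname{row}(W)}$. All eigenvalues of $\widehat X$ are at least $-\delta_d$, because $X\succeq0$. The $(N+1)$-st largest is at most $\delta_d$, because the span of $N+1$ leading eigenvectors contains a unit vector in $\ker X$. Since $Q$ annihilates $N$ leading eigenvectors, $\|Q\widehat X\|_2\le\delta_d$. Hence $\|QX\|_2\le2\delta_d$.

By (3), $e_k=Xy$ for some $y$ with $\|y\|\le1/\Delta$. Therefore $1-r_k=\|QXy\|^2\le4\delta_d^2/\Delta^2$. $\square$

The next statement serves only to identify the right side of (6) and (7) as the baseline guarantee.

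**Corollary A.6. (The Federated MIM Baseline).** *For large $d$ and every $k\in[N]$,*

$$r_k^{\rm MIM}\ge1-\frac{4\delta_d^2}{[C_{\rm MIM}d^{2/5}+o(d^{2/5})]^2}.$$

*Proof.* The same test model with $\theta=\mathbb E[YZ]/\mathbb EY^2$ gives

$$\rho_{\rm MIM}(v)\ge\frac{q^2(s-\chi)^2}{(1-p)^2s+q\chi}.$$

On $\mathcal S$, the matrix $\Sigma$ has constant diagonal $\chi\sim\tau^2/2$ and constant off-diagonal entries $(1-2/N)\tau^2/4$. Its eigenvectors thus have $s\sim\tau^2/4$ or $s\sim N\tau^2/4$. The ratio is asymptotic to $C_{\rm MIM}\tau^2$ in the first case, and to the larger value $p^2N\tau^2/4$ in the second. Apply Lemma A.5. $\square$

**Proof of Theorem 3.1.** Since $\tau^2=d^{2/5}$, Lemmas A.4 and A.5 give the first inequalities in (6) and (7). The strict inequalities hold for large $d$, whatever the $o(\cdot)$ terms, once we show that

$$C_{\rm Gen}>C_{\rm Global}>C_{\rm MIM}.$$

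The first comparison is immediate from (5), where $C_{\rm Gen}$ has the larger numerator and the smaller denominator. For the second, $q\le1/4$ gives

$$(1-2q)^2\ge q\qquad\text{and}\qquad p(3-2p^2)=p+2q(1+p)<1+p.$$

Consequently,

$$4C_{\rm Global}=\frac{(1-2q)^2}{3-2p^2}>\frac{qp}{1+p}=4C_{\rm MIM}.\qquad\square$$

### A.3 Supplement: An Explicit Empirical Operator

The proof of the theorem is complete. This supplement shows that (4) can hold with a small $\delta_d$ for actual loss minimizers, a point that the source does not quantify.

Let $c\ge N$, and for Global take $\widetilde\Sigma=\Sigma$. The three objectives are then $\mathcal L=a\mathcal L_{\rm VAE}+b\mathcal L_{\rm MIM}$ with $(a,b)=(0,1),(1,1),(1,2)$. With $D$ the diagonal part of $\Sigma$, put

$$H=a\Sigma+b[(1-p)^2\Sigma+qD],\qquad G=a\Sigma+bq(\Sigma-D).$$

**Proposition A.7. (Perturbation of Loss Minimizers).** *Let $0\le\varepsilon\le1/d$. Form $\widehat{\mathcal L}$ from $\mathcal L$ by replacing each data distribution with one whose second moment lies between $(1-\varepsilon)\Sigma$ and $(1+\varepsilon)\Sigma$ in the semidefinite order. For large $d$, every minimizer $(W,V)$ of $\widehat{\mathcal L}$ satisfies*

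$$\|(VW)^\top H(VW)-X_\star\|_2=O\big(N\tau^2\sqrt{\varepsilon d}\big).$$

*In particular, this operator equals $X_\star$ at every population minimizer, and one may take $\delta_d=o(d^{2/5})$ when $\varepsilon=o(d^{-11/10})$.*

*Proof.* Set $v_k=e_k$ for $k>N$. The matrix $\Sigma$ equals $\mu^2I$ on $\mathcal S^\perp$, and $D$ is scalar on both $\mathcal S$ and $\mathcal S^\perp$. Each $v_k$ is therefore an eigenvector of $\Sigma$, $H$ and $G$. The respective eigenvalues $s_k,h_k,g_k$ satisfy $h_k\ge(1-p)\mu^2$ and $|g_k|\le h_k/(1-p)$.

For any $(W,V)$, put $M=VW$ and $t_k=v_k^\top Mv_k=\langle V^\top v_k,Wv_k\rangle$. Expanding (2) gives

$$\mathcal L(W,V)-\mathcal L(0,0)=\sum_{k=1}^d\Big[h_k\|Mv_k\|^2-2g_kt_k+a\sigma^2\|V^\top v_k\|^2+\tfrac a2s_k\|Wv_k\|^2\Big].$$

By the AM–GM and Cauchy–Schwarz inequalities, the last two terms sum to at least $2\gamma_k|t_k|$, where $\gamma_k=a\sigma\sqrt{s_k/2}$. Define $\theta_k=\operatorname{sgn}(g_k)(|g_k|-\gamma_k)_+/h_k$. Since $|g_k-h_k\theta_k|\le\gamma_k$, the $k$-th summand is at least

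$$h_k\|Mv_k-\theta_kv_k\|^2-h_k\theta_k^2.$$

For $k>N$ and large $d$, we have $g_k=a\mu^2\le\gamma_k$, so $\theta_k=0$. For $k\le N$, take a row $\alpha v_k^\top$ and a matching column $\beta v_k$ with $\alpha\beta=\theta_k$ and $\sigma|\beta|=\sqrt{s_k/2}\,|\alpha|$. This pair attains the value $-h_k\theta_k^2$ and does not affect the other summands.

When the only row of $W$ lies along $v_k$, the other summands are nonnegative. Hence $\rho_\star(v_k)=h_k\theta_k^2$. Using all $N$ pairs attains every lower bound simultaneously. With $M_0=\sum_k\theta_kv_kv_k^\top$, we conclude that

$$X_\star=M_0HM_0,\qquad \mathcal L(W,V)-\min\mathcal L\ge(1-p)\mu^2\|M-M_0\|_F^2. \tag{10}$$

Each term in (2) is nonnegative, and is either independent of the data or the mean of a nonnegative quadratic form in $x$. Thus $(1-\varepsilon)\mathcal L\le\widehat{\mathcal L}\le(1+\varepsilon)\mathcal L$. A minimizer of $\widehat{\mathcal L}$ therefore satisfies

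$$\mathcal L(W,V)-\min\mathcal L\le\frac{2\varepsilon}{1-\varepsilon}\,\mathcal L(0,0)=O(\varepsilon\operatorname{tr}\Sigma)=O(\varepsilon d\mu^2).$$

By (10), $\|M-M_0\|_F=O(\sqrt{\varepsilon d})$. The claim follows from $\varepsilon d\le1$, $\|M_0\|_2=O(1)$ and $\|H\|_2=O(N\tau^2)$. $\square$
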